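# Which Kernels Can Be Learned Online? A Converse Theory for the Kernel Least-Mean-Square Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kernel least-mean-square (KLMS) algorithm grows a network one unit at a time, and with a Mercer kernel it is well posed without explicit regularization. Its recursion makes sense for any basis function, symmetric or not. This paper proves that Mercer's condition is also necessary. A continuous basis function that can interpolate generic finite data either is a Mercer kernel up to a positive weight, or makes the KLMS diverge exponentially on some noise-free periodic data, whatever the step size. The divergence occurs with tapped-delay-line inputs, after an arbitrarily small perturbation of any sufficiently rich periodic signal. No other update rule removes the obstruction. Among all causal rules that adjust only the newest unit, one that fits periodic data and stays bounded exists exactly for weighted Mercer kernels. If the $K\ge2$ newest units may be adjusted, exactly one more family appears, the same for every $K$: weighted symmetric kernels whose Gram matrices have a single positive eigenvalue, such as the multiquadric.**

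***Index Terms*—Kernel methods, least mean square, Mercer's condition, well-posedness.**

## I. Introduction

ONLINE kernel filters are attractive because they avoid inverting a Gram matrix. The simplest is the KLMS of Liu, Pokharel and Principe [1], which places a unit at each new input and takes the scaled prediction error as its coefficient. Using the $H^\infty$ theory of the LMS [2], those authors bounded the solution norm and concluded that the regularization term of [3] can be omitted. Later work established consistency [4], optimal rates for averaged iterates [5], and the optimal noise-free rate for the last iterate [6].

All of these analyses start from an inner product, but the algorithm itself only evaluates a function of an input and a center. Many natural choices of this function are not Mercer kernels. Units may have different widths [7], and indefinite kernels are used in interpolation [8] and in batch learning [9]. It is therefore important to know whether self-regularization comes from error correction or from the reproducing kernel Hilbert space (RKHS).

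The closest earlier results concern filters with finitely many weights. Sethares [10] used averaging to destabilize LMS variants with nonlinear data functions, and Rupp [11] showed that adaptive filters can be mean-square stable and still diverge on worst-case inputs. In geometry, Kakutani [12] proved that a normed space of dimension at least three is Euclidean if every plane is the range of a norm-one projection. A filter driven by a delay line has access to far fewer projections than that theorem requires. Shoji, Suzuki and Kozachkov [13] rewrite effective learning rules as natural gradient descent, with a metric that changes along the trajectory. None of these results determines which basis functions permit stable online learning.

This paper gives that classification for continuous basis functions that interpolate generic data. Stability alone produces one fixed symmetric kernel, and this kernel must be positive semidefinite when only the newest unit is adjusted. No smoothness, independence or small step size is assumed, and the update rule may be nonlinear and may depend on the whole past. The proof is guided by a principle from mechanics: a response matrix must be symmetric if no slow closed cycle can extract work from it (see [14]). We build such cycles from tiny perturbations of the signal.

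Section II formulates the problem and states the results. Section III studies repeated interpolation, which is the core of the argument, and Section IV applies it to learning algorithms. Examples are given in Section V, and Section VI concludes.

## II. Formulation of the Problem

### A. Learning Problem Setting

Let $S\subset\mathbb R^d$ be compact and connected, with more than one point. A *signal* is a sequence $s_n\in S$, $n\in\mathbb Z$, and distances between signals are measured in the supremum norm. The inputs come from a delay line of length $M\ge1$:

$$u_n=(s_n,s_{n-1},\ldots,s_{n-M+1})\in U=S^M. \tag{1}$$

This is the form used in both experiments of [1]. The case $M=1$ gives unconstrained input sequences.

A *basis function* is a continuous $\kappa:U\times U\to\mathbb R$ with $\kappa(u,u)>0$. The unit centered at $v$ is $\kappa_v=\kappa(\cdot,v)$, and $V$ is the linear span of all units. For a finite set $F\subset U$, write

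$$G_F=[\kappa(u,v)]_{u,v\in F},\qquad \Phi_Fc=\sum_{v\in F}c_v\kappa_v .$$

The range of $\Phi_F$ is $V_F$, and $x(F)$ is the vector of values of a function $x$ on $F$.

Call a finite set $\Sigma\subset S$ *regular* if $G_F$ is nonsingular for every nonempty $F\subset\Sigma^M$. We assume the following throughout.

*Interpolation assumption:* For every $n$, the $n$-tuples of distinct points that form a regular set are dense in $S^n$.

In particular, the assumption holds whenever all Gram matrices at distinct points are nonsingular, which is the usual requirement on a radial basis function network [8].

### B. Growing Networks

Given labels $y_1,y_2,\ldots$, the KLMS with step size $\eta>0$ is

$$f_0=0,\qquad e_n=y_n-f_{n-1}(u_n),\qquad f_n=f_{n-1}+\eta e_n\kappa_{u_n}. \tag{2}$$

More generally, a *network with window $K$* starts from $f_0=0$ and satisfies

$$f_n-f_{n-1}\in\operatorname{span}\{\kappa_{u_i}:\ \max(1,n-K+1)\le i\le n\}. \tag{3}$$

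The coefficients may be any deterministic functions of the data seen so far. Window one includes normalization, variable step sizes and error nonlinearities. Larger windows include the unregularized kernel affine projection algorithms [15].

We ask for very little. A network is *reliable* if there is a tolerance $\tau<\infty$ such that, for every target $f^*\in V$ and noise-free labels $y_n=f^*(u_n)$, the following hold.

- **(R1)** On every eventually periodic signal, $\limsup_n|f_n(v)-f^*(v)|\le\tau$ at each input $v$ that occurs infinitely often.
- **(R2)** On every signal, $\sup_n\|f_n\|_\infty<\infty$.

### C. Weighted Kernels

Call $\kappa$ *reciprocal* if

$$\kappa(u,v)=k(u,v)\,w(v) \tag{4}$$

with $k$ symmetric and $w$ continuous and positive. In (2), the weight $w$ is simply an input-dependent step size. The space $V$ then carries a symmetric bilinear form, possibly indefinite, determined by

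$$\langle x,k(\cdot,v)\rangle=x(v). \tag{5}$$

A reciprocal $\kappa$ is *weighted Mercer* if every Gram matrix of $k$ is positive semidefinite. It is *weighted Lorentzian* if every Gram matrix of $k$ has exactly one positive eigenvalue.

### D. Main Results

Two questions arise. 1) For which $\kappa$ is the recursion (2) well posed? 2) When it is not, can a different rule succeed?

*Theorem 2.1:*

(a) If $\kappa$ is weighted Mercer and $\eta\max_u\kappa(u,u)<2$, there is a constant $C$ such that, for all signals, all labels and all $N$, the KLMS satisfies

$$\|f_N\|_\infty^2+\sum_{n=1}^Ne_n^2\le C\sum_{n=1}^Ny_n^2. \tag{6}$$

(b) If $\kappa$ is not weighted Mercer, there is $\rho>0$ with the following property. Let $\bar s$ be any periodic signal whose inputs are $\rho$-dense in $U$, and let $\varepsilon>0$ and $\eta>0$ be arbitrary. Then there are a periodic signal within $\varepsilon$ of $\bar s$, a center $v$, and constants $c>0$, $\gamma>1$ such that the KLMS with labels $y_n=\kappa_v(u_n)$ satisfies

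$$\|f_N-\kappa_v\|_\infty\ge c\,\gamma^N\quad\text{for all }N. \tag{7}$$

(c) If $\kappa$ is not weighted Mercer, there are $\eta_0,\lambda_0>0$ such that, for all $0<\eta\le\eta_0$ and $0\le\lambda\le\lambda_0$, the regularized recursion

$$f_n=(1-\eta\lambda)f_{n-1}+\eta e_n\kappa_{u_n} \tag{8}$$

has $\limsup_N N^{-1}\log\|f_N\|_\infty\ge\lambda_0\eta/2$ for some periodic signal and periodic labels.

Part (a) is the known energy argument [1], [2] and is included to complete the dichotomy. Part (c) says that, without Mercer's condition, the regularization needed for stability stays bounded away from zero as the step size decreases.

*Theorem 2.2:*

(a) A reliable network with window one exists if and only if $\kappa$ is weighted Mercer.

(b) For each $K\ge2$, a reliable network with window $K$ exists if and only if $\kappa$ is weighted Mercer or weighted Lorentzian.

## III. Stability Analysis of Repeated Interpolation

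Suppose a network fits the data on a set $F$ by adding units centered in $F$, with $G_F$ nonsingular. Whatever rule it uses, its error function $x$ is replaced by

$$Q_Fx=x-\Phi_FG_F^{-1}x(F). \tag{9}$$

This is the projection along $V_F$ onto the functions that vanish on $F$. We study products of these projections. Such a product differs from the identity by an operator with range in a finite span of units. Its eigenvalues other than $1$ can therefore be computed on any finite-dimensional subspace of $V$ containing that span. The same holds for products of KLMS steps.

Fix $K\ge1$. A *cycle* of period $m$ is an $m$-periodic signal whose set $F$ of inputs has nonsingular $G_F$. It is *simple* if $F$ has $m$ elements. Two cycles of period $m$ are *adjacent* if they agree at $K+M-2$ consecutive instants, which is no condition when $K=M=1$. If the signal switches from one cycle to the other at the end of this common run, every later update (3) uses only inputs of the new cycle.

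A *$K$-chain* is a list $s^1,\ldots,s^r$ of cycles with a common period, each adjacent to the next and the last adjacent to the first. Let $F_1,\ldots,F_r$ be their input sets. The chain is *expanding* if

$$P=Q_{F_r}\cdots Q_{F_1} \tag{10}$$

has an eigenvalue of modulus greater than one. A periodic signal is *quiet* if some neighborhood of it contains no expanding $K$-chain of simple cycles.

The following fact is familiar from the theory of the joint spectral radius [16].

*Lemma 3.1:* If every element of a semigroup of $D\times D$ matrices has spectral radius at most one, then so does every element of its closed convex hull.

*Proof:* The hull is a semigroup on which $|\operatorname{tr}|\le D$. For an element $A$ with eigenvalues $\zeta_i$, the function $\sum_{n\ge0}z^n\operatorname{tr}A^n=\sum_i(1-\zeta_iz)^{-1}$ therefore has no pole in $|z|<1$. ■

Now fix a simple cycle $\bar s$ of period $m\ge K+M$. Let $G$ be its Gram matrix in time order and put $B=G^{-1}$. Time indices are taken modulo $m$. The $i$th input involves the instants $W_i=\{i-M+1,\ldots,i\}$, and these $m$ sets are distinct.

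We will index perturbations of $\bar s$ by points of the cube $\mathcal D=[-1,1]^{m\times M}$. A point $\omega$ has entries $\omega_{t,l}$, $0\le l<M$, and its row $\omega_t$ is the *tag* of instant $t$. Define the linear map $X$ by

$$X_i(\omega)=\sum_{l=0}^{M-1}\omega_{i-l,\,l}. \tag{11}$$

Thus each instant of $W_i$ has its own entry that controls $X_i$ and nothing else. Two points of $\mathcal D$ are *adjacent* if their tags agree at $K+M-2$ consecutive instants. In particular, points that differ in one entry are adjacent. Let $\mathcal D_L$ be the set of points whose entries are multiples of $1/L$.

*Proposition 3.2:* If $\bar s$ is quiet, then for every integer $L\ge1$ there are functions $Y^L:\mathcal D_L\to[-1,1]^m$ and $\Psi_L:\mathcal D_L\to\mathbb R$ such that:

(i) $Y_i^L(\omega)$ depends only on the tags of the instants in $W_i$;

(ii) $Y^L(0)=0$, $\Psi_L(0)=0$, and $\max_{i,\omega}|Y_i^L(\omega)|=1$;

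(iii) for adjacent $\omega,\omega'\in\mathcal D_L$,

$$\Psi_L(\omega')\ge\Psi_L(\omega)+Y^L(\omega)^TB\,X(\omega'-\omega). \tag{12}$$

*Proof:* Let $\varepsilon>0$ be small. For each instant $t$ and each possible tag $\alpha$, choose $s_t^\alpha\in S$ within $\varepsilon$ of $\bar s_t$. By the interpolation assumption, these finitely many points can be chosen distinct and forming a regular set.

Each $\omega\in\mathcal D_L$ defines a simple cycle $t\mapsto s_t^{\omega_t}$, with inputs $u_i(\omega)$ and input set $F(\omega)$. Adjacent points give adjacent cycles. Let $\mathcal F$ be the union of the sets $F(\omega)$. The point $u_i(\omega)$ determines $i$ and the tags in $W_i$, and is determined by them. Since $G_{\mathcal F}$ is nonsingular, there is therefore a function $x\in V_{\mathcal F}$ with

$$x(u_i(\omega))=X_i(\omega)\quad\text{for all }i\text{ and }\omega. \tag{13}$$

It is a nonzero element of $V^0=\{z\in V_{\mathcal F}:z(F(0))=0\}$.

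A *loop* is a sequence $0=\omega^0,\omega^1,\ldots,\omega^r=0$ of successively adjacent points. Write $F_n=F(\omega^n)$. The products (10) along loops form a semigroup $\mathcal P$ acting on $V^0$, and $x\in\mathcal Px$. Since $\bar s$ is quiet, all these products have spectral radius at most one.

By Lemma 3.1, the convex hull of $\mathcal Px$ contains no multiple $(1+\delta)x$ with $\delta>0$. Hence $x$ is not an interior point of this hull in $V^0$, and some nonzero linear functional $p_0$ on $V^0$ satisfies $p_0(Px)\le p_0(x)$ for all $P\in\mathcal P$. Extend it to $V_{\mathcal F}$ by $p=p_0Q_{F(0)}$, scale it so that $\max_{v\in\mathcal F}|p(\kappa_v)|=1$, and set

$$Y_i(\omega)=p(\kappa_{u_i(\omega)}).$$

This $Y$ has the properties required of $Y^L$ in (i) and (ii).

Along a loop, write $Q_{F_n}\cdots Q_{F_1}x=x-\sum_{h\le n}\Phi_{F_h}c_h$. This function vanishes on $F_n$. Together with the choice of $p$, this gives

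$$\sum_{h\le n}\kappa(F_n,F_h)\,c_h=X(\omega^n),\qquad \sum_{n=1}^rY(\omega^n)^Tc_n\ge0, \tag{14}$$

where $\kappa(F_n,F_h)=[\kappa(u_i(\omega^n),u_j(\omega^h))]_{i,j}$.

Let $\varepsilon\to0$ along a sequence on which the finitely many numbers $Y_i(\omega)$ converge, and call the limit $Y^L$. Every matrix $\kappa(F_n,F_h)$ tends to $G$, while $X$ does not depend on $\varepsilon$. Induction on $n$ in (14) gives $c_n\to BX(\omega^n-\omega^{n-1})$. Every loop therefore satisfies

$$\sum_{n=1}^rY^L(\omega^n)^TB\,X(\omega^n-\omega^{n-1})\ge0. \tag{15}$$

We finish with Rockafellar's construction of a potential [17]. Let $\Psi_L(\omega)$ be the infimum of the sum in (15) over all successively adjacent sequences from $0$ to $\omega$. Appending a fixed return path and using (15) shows that the infimum is finite. Also $\Psi_L(0)=0$. Appending the step from $\omega'$ to $\omega$ gives (12). ■

*Proposition 3.3:* Suppose $\bar s$ is quiet, and the graph that joins $i$ and $j$ when $G_{ij}>0$ and $G_{ji}>0$ is connected. Then there is a diagonal matrix $\Lambda$, whose diagonal entries are nonzero and of one sign, such that $\Lambda G$ is symmetric and has at most $K-1$ negative eigenvalues.

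*Proof:* We let $L\to\infty$ and read $\Lambda$ from the Hessian of the limiting potential.

*Step 1: The limit.* Applying (12) in both directions to changes of one entry shows that the $\Psi_L$ have a common Lipschitz constant. Extend $\Psi_L$ and $Y^L$ to $\mathcal D$ by rounding each entry. Along a subsequence, $\Psi_L$ converges uniformly to a Lipschitz function $\Psi$.

Suppose that, along a further subsequence, $\omega^L\to\omega$ and $Y^L(\omega^L)\to Y$. Then

$$\Psi(\omega')\ge\Psi(\omega)+Y^TB\,X(\omega'-\omega)\quad\text{for all }\omega'\text{ adjacent to }\omega. \tag{16}$$

Indeed, approximate $\omega'$ by grid points that agree with the rounded $\omega^L$ on the common run, and use (12).

*Step 2: $\Psi$ is not affine.* Suppose it is. Applying (16) at $\omega=0$ with $Y=0$ along each coordinate axis shows that $\Psi$ is constant. In (16) we may move any zero entry of $\omega$ in either direction. Consequently,

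$$(B^TY)_j=0\quad\text{whenever some instant of }W_j\text{ has tag zero in }\omega. \tag{17}$$

By (ii), along a subsequence there are a fixed $i$ and grid points $\omega^L$ with $|Y_i^L(\omega^L)|=1$. By (i), we may set all tags outside $W_i$ to zero. Pass to a limit $(\omega,Y)$. By (17), $B^TY$ vanishes except in position $i$. Hence $Y_j=\nu G_{ij}$ for all $j$, with $\nu\ne0$.

Choose $j\ne i$ with $G_{ij}\ne0$, and now also set the tags of $\omega^L$ outside $W_j$ to zero. This does not change $Y_j^L$, so a new limit $Y'$ has $Y'_j=Y_j\ne0$. But the nonzero tags now lie in $W_i\cap W_j$, which has fewer than $M$ elements. Every $W_h$ therefore contains a zero tag, and (17) gives $Y'=0$. This is a contradiction.

*Step 3: Symmetry.* Write $\partial_{t,l}=\partial/\partial\omega_{t,l}$ and $\partial_j=\partial_{j,0}$. At an interior point where $\Psi$ is differentiable, (16) forces every limit point $Y$ of $Y^L(\omega)$ to satisfy

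$$\partial_{t,l}\Psi=(B^TY)_{t+l}. \tag{18}$$

This determines $Y$. By Rademacher's theorem, $Y^L$ converges almost everywhere and boundedly to the function $Y=G^T(\partial_j\Psi)_j$. From here on, derivatives are distributions in the interior of $\mathcal D$.

Property (i) gives $\partial_{t,l}Y_i=0$ for $t\notin W_i$. By (18), $\partial_{t,l}\Psi=\partial_{t+l}\Psi$, and therefore $\partial_{t,l}Y=\partial_{t+l}Y$. For $j\ne i$, choose $t\in W_j\setminus W_i$ and $l$ with $t+l=j$. This yields $\partial_jY_i=0$. Differentiating (18), we obtain

$$\partial_j\partial_h\Psi=(\partial_jY_j)\,B_{jh}. \tag{19}$$

By Step 2, the distributions $\partial_jY_j$ are not all zero. Choose a nonnegative test function on which their values $\lambda_j$ are not all zero, and put $\Lambda=\operatorname{diag}(\lambda_j)$. By (19), $\Lambda B$ is symmetric. Hence

$$\Lambda G=G^T\Lambda=G^T(\Lambda B)G. \tag{20}$$

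In particular $\lambda_iG_{ij}=\lambda_jG_{ji}$. Since the graph is connected, all $\lambda_i$ are nonzero and of one sign.

*Step 4: Inertia.* Freeze the tags on one run of $K+M-2$ instants. By (16), the restriction of $\Psi$ to each resulting slice has a subgradient at every point, so it is convex. Thus (19) gives $X(\theta)^T\Lambda B\,X(\theta)\ge0$ for every direction $\theta$ whose tags vanish on the run.

Exactly $K-1$ of the sets $W_i$ lie inside the run. By (11), the other coordinates of $X(\theta)$ are arbitrary. Hence $\Lambda B$ is positive semidefinite on a subspace of codimension $K-1$, and (20) completes the proof. ■

Say that $\kappa$ has *defect at most $q$* if it is reciprocal and, for one fixed sign $\varsigma=\pm1$, every Gram matrix of $\varsigma k$ has at most $q$ negative eigenvalues. Since $k(u,u)>0$, defect zero means weighted Mercer.

*Theorem 3.4:* If $\kappa$ does not have defect at most $K-1$, there is $\rho>0$ such that no periodic signal with $\rho$-dense inputs is quiet.

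*Proof:* Suppose there are quiet periodic signals with arbitrarily dense inputs. Regard each as having period at least $K+M$, and perturb its samples slightly into distinct points of a regular set. This gives quiet simple cycles whose input sets $F_n$ become dense in $U$.

Choose $\delta,c>0$ such that $\kappa(u,v)\ge c$ whenever $|u-v|\le3\delta$. Since $U$ is compact and connected, there is $n_0$ such that any two of its points are joined by at most $n_0$ steps of length at most $\delta$. For large $n$, any two points of $F_n$ are then joined within $F_n$ by at most $n_0$ steps of length at most $3\delta$. Hence Proposition 3.3 applies.

Let $w_n$ be the function $|\lambda_i|/\max_j|\lambda_j|$ on $F_n$, and let $\varsigma_n$ be the common sign of the $\lambda_i$. Then

$$\frac{w_n(u)}{w_n(v)}=\frac{\kappa(v,u)}{\kappa(u,v)}\qquad\text{for }u,v\in F_n,\ |u-v|\le3\delta. \tag{21}$$

It follows that $(c/\max|\kappa|)^{n_0}\le w_n\le1$ and that the $w_n$ have a common modulus of continuity. Extend them to $U$ by nearest points. Along a subsequence, $\varsigma_n=\varsigma$ is constant and $w_n$ converges uniformly to a continuous $w>0$.

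The kernel $\varsigma w(u)\kappa(u,v)$ is symmetric. Its Gram matrices have at most $K-1$ negative eigenvalues, because this property passes to principal submatrices and to limits. Dividing by $w(u)w(v)$ gives the same properties for $\varsigma k$, where $k(u,v)=\kappa(u,v)/w(v)$. So $\kappa$ has defect at most $K-1$, contrary to the hypothesis. ■

## IV. Well-Posedness Analysis of Growing Networks

### A. The Kernel LMS

*Proof of Theorem 2.1(a):* Use the inner product (5), and put $\mu_n=\eta w(u_n)$ and $\theta=2-\eta\max_u\kappa(u,u)$. From (2),

$$\|f_n\|^2-\|f_{n-1}\|^2=2\mu_ne_ny_n-\mu_n\big(2-\eta\kappa(u_n,u_n)\big)e_n^2\le\mu_n\Big(\frac2\theta y_n^2-\frac\theta2e_n^2\Big).$$

Sum over $n$. The $\mu_n$ are bounded above and away from zero, and $|f_N(u)|^2\le k(u,u)\|f_N\|^2$. This gives (6). ■

*Proof of Theorem 2.1(b):* With noise-free labels, the error $x_n=f^*-f_n$ obeys

$$x_n=T_{u_n}x_{n-1},\qquad T_ux=x-\eta\,x(u)\kappa_u. \tag{22}$$

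Call the product of the $T_{u_n}$ over one period the *period operator*. Its nonzero eigenvalues do not depend on the starting instant.

Take $\rho$ from Theorem 3.4 with $K=1$. Within $\varepsilon$ of $\bar s$ there is an expanding $1$-chain $s^1,\ldots,s^r$ of simple cycles. We work on the span of their units. Suppose that every periodic signal within $\varepsilon$ of $\bar s$ has a period operator of spectral radius at most one.

Let $t_j$ be the phase at which the common run of $s^j$ and $s^{j+1}$ ends, with $j$ taken modulo $r$. Let $A_j$ be the period operator of $s^j$ starting just after phase $t_{j-1}$. Solving the triangular equations for the errors gives

$$A_jx=x-\eta\,\Phi_{F_j}(I+\eta G_j^{<})^{-1}x(F_j), \tag{23}$$

where $G_j^<$ is the strictly lower triangular part of $G_{F_j}$ in order of presentation. So $A_j$ fixes the functions that vanish on $F_j$. It also preserves $V_{F_j}$ and has no eigenvalue $1$ there. Since its spectral radius is at most one,

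$$A_j\Big(\frac{I+A_j}{2}\Big)^n\longrightarrow Q_{F_j}. \tag{24}$$

Let $C_j$ be the product of the steps of $s^j$ that lead from phase $t_{j-1}$ to phase $t_j$. Then $C_jQ_{F_j}=Q_{F_j}$. Consider the semigroup generated by

$$C_rA_r^{n_r}\cdots C_1A_1^{n_1},\qquad n_1,\ldots,n_r\ge1.$$

Each of its elements is a period operator of a signal obtained by switching among the $s^j$, and this signal lies within $\varepsilon$ of $\bar s$. By (24), the closed convex hull of the semigroup contains the product (10). This contradicts Lemma 3.1.

Hence some signal within $\varepsilon$ of $\bar s$, of period $T$, has a period operator $A=T_{u_T}\cdots T_{u_1}$ with an eigenvalue $\zeta$, $|\zeta|>1$. On the span of its units, take a complex linear functional $\ell\ne0$ with $\ell A=\zeta\ell$, and a unit with $\ell(\kappa_v)\ne0$. For $f^*=\kappa_v$ we obtain $|\ell(x_{nT})|=|\zeta|^n|\ell(\kappa_v)|$. Each step (22) increases the supremum norm by at most a fixed factor, so (7) holds for all $N$. ■

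Theorem 2.1(c) is proved in the Appendix.

*Remark:* Since $\|f_N\|_\infty\le\eta\max|\kappa|\sum_{n\le N}|e_n|$, the a priori errors also reach exponential size. The divergence is thus visible in the learning curve.

### B. Arbitrary Update Rules

*Proposition 4.1:* If an expanding $K$-chain exists, no network with window $K$ is reliable.

*Proof:* Assume (R1), and work on the span of the units of the chain. Take $\ell\ne0$ with $\ell P=\zeta\ell$ and $|\zeta|>1$. Let $f^*$ be a large multiple of a unit on which $\ell$ does not vanish.

Present $s^1,\ldots,s^r,s^1,\ldots$ in stages. If the stage using $s^j$ continued forever, (R1) would give $\|x_n(F_j)\|_\infty\le\tau+1$ for all large $n$. By causality, we may end the stage at such a time, chosen at the end of the run shared with the next cycle.

Let $x$ and $x'$ be the errors at the beginning and end of the stage. All updates during the stage lie in $V_{F_j}$, so $Q_{F_j}x'=Q_{F_j}x$. That is,

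$$x'=Q_{F_j}x+\Phi_{F_j}G_{F_j}^{-1}x'(F_j). \tag{25}$$

The last term is bounded independently of the target and of the stage. A round of $r$ stages therefore replaces $|\ell(x)|$ by at least $|\zeta||\ell(x)|-C$, for a fixed $C$. If $|\ell(f^*)|>C/(|\zeta|-1)$, the errors are unbounded and (R2) fails. ■

By Theorem 3.4, a reliable network with window $K$ requires defect at most $K-1$. The next result sharpens this by holding the signal constant until the window contains a single distinct input.

*Proposition 4.2:* If $\kappa$ has finite defect but is neither weighted Mercer nor weighted Lorentzian, an expanding $K$-chain exists for every $K$.

*Proof:* Put $[x,z]=\varsigma\langle x,z\rangle$, and let $q<\infty$ be the largest number of negative eigenvalues of a Gram matrix of $\varsigma k$. The hypothesis means that either $\varsigma=1$ and $q\ge1$, or $\varsigma=-1$ and $q\ge2$.

Choose finitely many inputs whose Gram matrix attains $q$. Form one period of a signal from $K+M$ copies of a sample $\sigma$, followed by the samples of these inputs in time order. Make two copies of this signal. Perturb $\sigma$ in the same way in both, and perturb all other samples separately, so that $\sigma$ and the other samples are distinct points of a regular set.

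We obtain two adjacent cycles whose input sets $F$ and $F'$ meet only in $v=(\sigma,\ldots,\sigma)$. For small perturbations, the form $[\cdot,\cdot]$ still has $q$ negative squares on each of $V_F$ and $V_{F'}$.

The form is nondegenerate on $E=V_{F\cup F'}$, and by (5), $Q_F$ and $Q_{F'}$ are orthogonal projections for it. Since $V_F$ contains a negative subspace of maximal dimension, the form is positive definite on

$$H=\{x\in E:x(F)=0\}.$$

The space $V_{F'}$ is the orthogonal sum of the line through $k(\cdot,v)$, which has sign $\varsigma$, and the subspace of functions vanishing at $v$. In both cases above, this subspace contains some $z$ with $[z,z]<0$.

By regularity, there is $x\in H$ that equals $z$ on $F'$. Then $Q_{F'}x=x-z$, and

$$[Q_FQ_{F'}x,x]=[x-z,x]=[x,x]-[z,z]>[x,x].$$

The operator $Q_FQ_{F'}$ is self-adjoint on the Euclidean space $H$, so it has an eigenvalue greater than one. ■

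*Proof of Theorem 2.2:* Necessity in (a) follows from Theorem 3.4 with $K=1$ and Proposition 4.1. Necessity in (b) follows from Theorem 3.4 and Propositions 4.1 and 4.2. We now construct reliable networks with $\tau=0$.

If $\kappa$ is weighted Mercer, use the KLMS with $\eta\max_u\kappa(u,u)<2$. On noise-free data,

$$\|x_n\|^2=\|x_{n-1}\|^2-\mu_n\big(2-\eta\kappa(u_n,u_n)\big)e_n^2.$$

This gives (R2) and $e_n\to0$. In particular,

$$x_n(u_n)\to0,\qquad \|x_n-x_{n-1}\|_\infty\to0. \tag{26}$$

On an eventually periodic signal, each recurring input returns with bounded gaps, so (26) implies (R1).

If $\kappa$ is weighted Lorentzian, use the affine projection rule of order two. Set $f_1=y_1k(\cdot,u_1)/k(u_1,u_1)$ and, for $n\ge2$,

$$d_n=k(\cdot,u_n)-\frac{k(u_{n-1},u_n)}{k(u_{n-1},u_{n-1})}\,k(\cdot,u_{n-1}),\qquad f_n=f_{n-1}+\frac{e_n}{d_n(u_n)}\,d_n, \tag{27}$$

with no update if $d_n(u_n)=0$.

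Put $J(z)=-\langle z,z\rangle$. For each $u$, the space $H_u=\{z\in V:z(u)=0\}$ is orthogonal to the positive vector $k(\cdot,u)$. Since there is only one positive square, $J\ge0$ on $H_u$. The Cauchy–Schwarz inequality on $H_u$ gives

$$|z(v)|^2\le\Big(\frac{k(u,v)^2}{k(u,u)}-k(v,v)\Big)J(z)\le C\,J(z),\qquad z\in H_u. \tag{28}$$

We have $x_1\in H_{u_1}$. Suppose $x_{n-1}\in H_{u_{n-1}}$. The vector $d_n$ lies in the same space, with $\langle x_{n-1},d_n\rangle=e_n$ and $\langle d_n,d_n\rangle=d_n(u_n)$. If $d_n(u_n)=0$, then (28) gives $d_n=0$, so $e_n=0$. Otherwise (27) removes from $x_{n-1}$ its orthogonal projection onto $d_n$. In both cases $x_n\in H_{u_n}$ and

$$J(x_n)=J(x_{n-1})-J(x_n-x_{n-1}).$$

Thus $J(x_n)$ is bounded and $J(x_n-x_{n-1})\to0$. By (28), this gives (R2) and (26), and hence (R1). ■

## V. Examples

In the first three examples, $S$ is an interval and $M$ is arbitrary.

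### A. A Skewed Gaussian Unit

For a vector $b\ne0$, let

$$\kappa(u,v)=\big(1+b^T(u-v)\big)\exp(-\|u-v\|^2).$$

The symmetric part of each Gram matrix is a positive definite Gaussian Gram matrix, so the interpolation assumption holds.

Small-step-size theory detects no difficulty here. For a fixed periodic signal, let $\Pi$ be the diagonal matrix of visit counts per period. The errors on its input set evolve over one period by $I-\eta G\Pi+O(\eta^2)$. The eigenvalues of $G\Pi$ have positive real parts, because it is similar to $\Pi^{1/2}G\Pi^{1/2}$. So the KLMS converges on this signal for all sufficiently small $\eta$.

However, reciprocity would imply

$$\kappa(u,v)\kappa(v,z)\kappa(z,u)=\kappa(v,u)\kappa(z,v)\kappa(u,z).$$

For $b^T(u-v)=b^T(v-z)=t\ne0$, this reduces to the false identity $1-3t^2-2t^3=1-3t^2+2t^3$. By Theorem 2.1, every step size has a divergent periodic signal, however small the skew is.

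### B. Center-Dependent Widths

Let $\kappa(u,v)=\exp(-a(v)\|u-v\|^2)$, where $a$ is real analytic on $\mathbb R^M$ and has a positive infimum. Each determinant in the interpolation assumption is analytic in the $n$ samples, and it tends to one as they move apart in $\mathbb R$. Hence the assumption holds.

Reciprocity would give

$$\log w(v)-\log w(u)=\big(a(u)-a(v)\big)\|u-v\|^2.$$

Then $\log w$ has zero derivative, so $w$ and therefore $a$ are constant. For a nonconstant width profile, no network with any finite window is reliable.

### C. The Multiquadric

Micchelli [8] proved that the Gram matrix of $\kappa(u,v)=(1+\|u-v\|^2)^{1/2}$ at $n$ distinct points has one positive and $n-1$ negative eigenvalues. Thus no rule that adjusts only the newest unit is reliable, while the two-unit rule (27) is.

### D. The Role of the Assumptions

Take $M=1$. The theorems fail for finite alphabets. If $S$ is finite and $G_S$ is strictly diagonally dominant by columns, each step (22) with $\eta\kappa(u,u)\le1$ is nonexpansive in $\sum_v|x(v)|$. Such a matrix need not be reciprocal.

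Some nondegeneracy is also needed. The rank-two function $\kappa(u,v)=1+uv^3$ on $[0,1]$ is not reciprocal. Write $x(u)=\theta_0+\theta_1u$. For $\eta\le1/2$, a step at $v$ moves $\theta$ along the direction $(1,v^3)$ toward the point where $x(v)=0$, without passing it. That point minimizes $\theta_0^4+\theta_1^4$ on the line, so the errors remain bounded.

## VI. Discussion and Conclusion

The KLMS was derived in an RKHS and then found to need no explicit regularization. This paper reverses the implication. For an interpolating basis function, the absence of exponential divergence on periodic delay-line data, at a single step size, already forces an RKHS to exist. For step sizes in the usual range there is no intermediate behavior: either the bound (6) holds uniformly in the data length, or the error can grow exponentially.

Theorem 2.2 shows how far algorithm design can change this. Step-size control and error nonlinearities admit no new basis functions. Adjusting a second unit admits the Lorentzian family, and longer windows admit nothing further. Outside these two families, a reliable learner must leave the class (3), for example by revisiting old coefficients as recursive least squares does.

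The results concern the worst case. The destabilizing perturbation is small but carefully ordered, and we make no claim about independent random input noise. The proof uses compactness and gives no numerical value for the growth rate, which may be very small. It also does not cover networks whose centers move or whose widths depend on the training history, as in [7]. A quantitative relation between asymmetry and growth rate would tell a designer how much regularization a given basis function needs, and remains open.

## Appendix I

*Proof of Theorem 2.1(c):* Take an expanding $1$-chain of simple cycles from Theorem 3.4. Let $m$ be their period, which we may take greater than $M$ by using sufficiently dense inputs. Put $D_jx=\Phi_{F_j}x(F_j)$ and $R_j=\exp(-hD_j)$. The operator $D_j$ annihilates the functions that vanish on $F_j$ and is invertible on $V_{F_j}$. Fix $h>0$ so small that no $R_j$ has eigenvalue $1$ on $V_{F_j}$.

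Suppose every product of the $R_j$ had spectral radius at most one. As in (24), the closed convex hull of these products would contain each $Q_{F_j}$, and hence the product (10). This contradicts Lemma 3.1. Some product $R=R_{j_q}\cdots R_{j_1}$ therefore has spectral radius $e^{3\beta}$ with $\beta>0$. Set $\lambda_0=\beta/(qmh)$.

Present $\lceil h/\eta\rceil$ periods of each of $s^{j_1},\ldots,s^{j_q}$ in turn, and repeat. The resulting signal has period $T=qm\lceil h/\eta\rceil$. For $\eta<h$, its inputs form a finite set that does not depend on $\eta$. Let $E$ be the span of their units.

In the homogeneous part of (8), the first period of each block acts on $E$ as $I+O(\eta)$. Every other period of $s^j$ acts as $I-\eta(m\lambda I+D_j)+O(\eta^2)$. As $\eta\to0$, the operator $A$ of all $T$ steps therefore converges to $e^{-\lambda qmh}R$, uniformly for $0\le\lambda\le\lambda_0$. For small $\eta$, it has an eigenvalue $\zeta$ with $|\zeta|\ge e^\beta$, and $T\le2qmh/\eta$.

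Take $\ell\ne0$ with $\ell A=\zeta\ell$. The first $T$ labels can be chosen to produce any errors $e_1,\ldots,e_T$, and hence, when $\eta\lambda<1$, any $f_T\in E$. Choose them so that $\ell(f_T)\ne0$, and repeat them periodically. Then $f_{(n+1)T}=Af_{nT}+f_T$, so

$$\ell(f_{nT})=\frac{\zeta^n-1}{\zeta-1}\,\ell(f_T).$$

The growth rate per sample is at least $\beta/T\ge\lambda_0\eta/2$. ■
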